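# THE COST OF LEARNING A HYPERPLANE FROM ERRORS ALONE

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Two classes of patterns in $\mathbb R^d$ are separated by an unknown hyperplane. Patterns arrive independently from an unknown distribution, and a machine guesses the class of each with a hyperplane of its own. Call the machine *error-correcting* if it learns only from the patterns it gets wrong. The perceptron and the procedure of Albert [1] are of this kind.

Let $M(d,n)$ be the least expected number of errors in $n$ trials that such a machine can guarantee over all separable distributions, with no lower bound on the distance between the classes. A machine that also learns from its correct guesses can guarantee $(d+1)(1+\log n)$. We prove that, for each fixed $d$,

$$M(d,n)=(\log n)^{\lceil d/2\rceil+o(1)},$$

and that, when $d$ is large and $\log n\le d\le \sqrt n$,

$$M(d,n)=\exp\{\Theta(\sqrt{\log d\,\log n})\}.$$

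Thus error correction can achieve $O(\log n)$ errors on the line and in the plane, but in no higher dimension. It admits no guarantee polynomial in $d$ and $\log n$.

The lower bounds allow unlimited storage, computation and randomization. The upper bound for fixed $d$ is attained by a deterministic machine that stores a number of patterns depending only on $d$.

**2. Mathematical formulation.** An *example* is a pattern $Z\in\mathbb R^d$ together with its class, zero or one. We represent it by the vector $a=(Z,1)$ for class zero and $a=-(Z,1)$ for class one.

A *linear rule* divides $\mathbb R^d$ into two convex sets, one possibly empty, and guesses a different class on each. By the separation theorem, there is then a unit vector $w\in\mathbb R^{d+1}$ such that the guess is right when $(a,w)>0$ and wrong when $(a,w)<0$. The remaining freedom concerns only ties on the hyperplane.

DEFINITION. A procedure is *error-correcting* if on each trial it uses a linear rule determined measurably by

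- the number of the trial,
- a random seed independent of the data, and
- the times, patterns and classes of its earlier errors.

The procedure may depend on $d$ and $n$, and it may change its rule between errors. It is forbidden only to use the patterns that it guessed correctly.

Against arbitrary sequences of examples, ignoring correct trials does not harm the mistake bound of a deterministic procedure [11]. The question here is whether it does harm on random data. Albert showed, under regularity conditions, that the error probability of one such procedure tends to zero. We ask how well the best one can do.

For comparison, suppose all past examples may be used, and take the shortest $w$ with $(a,w)\ge1$ for all of them. This vector is determined by at most $d+1$ of the examples. The leave-one-out argument [17] bounds the error probability on trial $k$ by $(d+1)/k$, and summation gives the bound $(d+1)(1+\log n)$ quoted above.

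**3. The assumptions.** Examples are always independent and identically distributed. The upper bounds need one further assumption.

ASSUMPTION A. There is a $w^*\in\mathbb R^{d+1}$ with $(a,w^*)>0$ almost surely.

This permits atoms, unbounded patterns, and classes at distance zero. The lower bounds hold under a stronger condition, which implies all the hypotheses of [1].

ASSUMPTION B. The patterns are bounded and have a density. Both classes have positive probability, and their convex hulls are a positive distance apart.

DEFINITION. $M(d,n)$ is the infimum over error-correcting procedures of the supremum, over distributions satisfying A, of the expected number of errors in $n$ trials.

Linear rules have Vapnik–Chervonenkis dimension $d+1$. We shall use the $\varepsilon$-net theorem [5] in the following form.

**(N)** There is an absolute constant $C$ with this property. Let $0<\delta,\varphi\le\frac12$, and draw $k\ge C\delta^{-1}(d\log(1/\delta)+\log(1/\varphi))$ independent examples from any distribution. With probability at least $1-\varphi$, every linear rule that is right on all $k$ has error probability at most $\delta$.

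**4. The procedure.** To settle ties we compute in the ordered field $\mathbb F=\mathbb R(\tau)$ of rational functions in a positive infinitesimal $\tau$. Determinants, polytopes and vertices have their usual properties over $\mathbb F$.

*The guessing rule.* Given $w\in\mathbb F^{d+1}$, guess class zero if $((Z,1),w)\ge0$, and class one otherwise.

This is a linear rule. Write $\operatorname{err}(w)$ for its error probability. The rule is right on $a$ whenever $(a,w)\ge\tau$, and it has the following property.

**(C)** An example misclassified by a convex combination of vectors is misclassified by at least one of them.

For a flat (affine subspace) $\Psi$ and a list $S$ of examples, put

$$P(\Psi,S)=\{w\in\Psi:\ \max_i|w_i|\le1,\ \ (a,w)\ge\tau\text{ for all }a\in S\}.$$

The procedure tries the vertices of this polytope and adds the resulting errors to $S$. Left alone, the number of vertices would grow without bound. Lemma 3 shows how to prevent this by solving subproblems of dimension *two* less. That is the source of the exponent $\lceil d/2\rceil$.

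*The estimation rule.* For a flat $\Psi$ of dimension $D$, the routine SEARCH$(\Psi)$ starts with $S$ empty and repeats the following cycle. The integers $k$ and $s_0\le s_1\le\dots\le s_d$ depend only on $d$ and are fixed in Section 5.

(1) If $P(\Psi,S)$ is empty, stop and return $S$.

(2) List the vertices of $P(\Psi,S)$. Guess with each in turn until it has made $k$ errors. Append all these errors to $S$.

(3) While $|S|>s_D$, do the following.

- Apply Lemma 3 to the functions $(a,w)-\tau$, $a\in S$, on $\Psi$. It supplies a sublist $B$ and some flats $\Phi\subset\Psi$ of dimension $D-2$.
- Run SEARCH$(\Phi)$ for each of these flats. Let $S'$ consist of $B$ and the lists returned.
- Replace $S$ by $S'$, together with those members of $S$ whose inequality fails somewhere on $P(\Psi,S')$.

The full procedure runs SEARCH in turn on the $2(d+1)$ flats $w_i=\pm1$. All choices follow a fixed convention. Only finitely many arithmetic operations and comparisons occur between successive errors.

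Error-correction training goes back to Rosenblatt [15]. The classical error bounds, including those of cutting-plane methods [12], depend on the margin or on the precision of the data.

A procedure that holds its rule until the next error is a learner from *random counterexamples*. Angluin and Dohrn [4] and Braverman et al. [6] give sharp bounds for finite classes when the learner may depend on the law generating the counterexamples. The latter also show, for the class of singletons, that heavy counterexamples can hide light ones. For an unknown distribution, Głuch and Urbanke [9] reach error $\varepsilon$ with $d\,\mathrm{polylog}(1/\varepsilon)$ counterexamples, using votes of many hyperplanes. Our results show that single hyperplanes cannot match this.

The lemmas are collected in the Appendix and do not use the theorems. The results needed for each proof are listed in parentheses at its end.

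**5. The main results.** Put $L=\lceil d/2\rceil$.

THEOREM 1. *Under Assumption A, the procedure of Section 4 makes at most $C_d(\log n)^{L}$ errors in expectation in the first $n$ trials, for every $n\ge2$. Its state consists of boundedly many examples and bounded counters, with bounds depending only on $d$. The state changes only after an error, in a way that does not depend on the time.*

PROOF. Scale $w^*$ so that $\max|w_i^*|=1$. On a flat containing $w^*$, SEARCH never stops. So the procedure always has a rule to use.

Consider step (3), and let $N,J,c$ be the constants of Lemma 3 in dimension $D$. The convex set $P(\Psi,S')$ satisfies the inequalities of $B$. It misses every $\Phi$, because SEARCH$(\Phi)$ returned inequalities with no solution in the part of the cube lying in $\Phi$. By Lemma 3, at least $c|S|$ members of $S$ are discarded. The new list therefore has at most

$$N+Js_{D-2}+(1-c)|S|$$

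members, the middle term being absent if $D\le1$. Choose the $s_D\ge N$ successively, so large that this is less than $|S|$ whenever $|S|>s_D$. Each repetition then shortens $S$. It never enlarges $P(\Psi,S)$, since the discarded inequalities hold on $P(\Psi,S')$.

It follows that the polytope in step (2) has at most $V$ vertices, where $V$ depends only on $d$. Choose $k$ by (N), with $\delta=1/(4V)$ and $\varphi=1/(4V^2)$. A cycle makes at most $kV$ errors of its own and at most $I$ recursive calls, where $I$ depends only on $d$. The assertions about the state are now clear.

Fix a call of SEARCH. Let $p_j$ be the largest error probability of a vertex at the start of cycle $j$. Put $p_j=0$ if there is no such vertex or cycle.

Each vertex $w$ of cycle $j+1$ is a convex combination of the vertices $v$ of cycle $j$. By (C), $p_{j+1}\le Vp_j$. Moreover, $w$ is right on the $k$ errors collected from each $v$, and these are independent draws conditioned on an error of $v$. By (N), outside an event of conditional probability $1/(4V)$, every such $w$ satisfies

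$$\operatorname{err}(w)\le\sum_v\frac{\operatorname{err}(v)}{4V}\le \frac{p_j}4 .$$

Hence $\mathbb E\,p_{j+1}\le\frac12\mathbb E\,p_j$, and $\mathbb E\,p_j\le2^{1-j}$.

Call a cycle *active* if its first vertex errs within $n$ trials of the start of the cycle. The expected number of active cycles is at most

$$\sum_j\min(1,n2^{1-j})\le\log_2n+3 .$$

Only active cycles contribute errors to the first $n$ trials of the call.

Let $m_D$ be the supremum of the expected number of such errors, over all flats of dimension $D$. Each recursive call starts at a stopping time and sees fresh data. Therefore

$$m_D\le(\log_2n+3)(kV+I\,m_{D-2})\qquad(D\ge1),$$

with $m_{-1}=0$. Also $m_0\le k$, since a single point is excluded in one cycle. Thus $m_d\le C_d(\log n)^{L}$. Summing over the $2(d+1)$ initial flats finishes the proof. (L3)

COROLLARY. *Under Assumption A, the probability that this procedure errs on trial $n$ tends to zero.*

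PROOF. Given the sequence of misclassified examples, the waiting times between errors are independent and geometric. A geometric variable takes the value $j$ with probability at most $1/j$. If the $t$th error occurs on trial $n$, one of the $t$ waiting times is at least $n/t$. Conditioning on the others shows that this event has probability at most $t^2/n$.

For every $u\ge1$, the error probability on trial $n$ is thus at most $C_d(\log n)^L/u+u^3/n$. Take $u=n^{1/4}$. (T1)

So with bounded storage, the conclusion of [1] holds without a margin, without boundedness, and without any condition on boundary points.

We turn to the lower bound. The plan is to hide a long sequence of inequalities, each of which can be discovered only after its predecessor.

DEFINITION. A *ladder* of length $T$ in $\mathbb R^D$ consists of a finite probability space, a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$ with $\mathcal F_0$ trivial, and *rungs* $\mu_0,\dots,\mu_T$. Each $\mu_t$ is an $\mathcal F_t$-measurable, finitely supported measure on the affine functions on $\mathbb R^D$. The total mass of each rung is nonrandom, and these masses sum to at most one. Put

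$$A_t(w)=\sum_{s\le t}\mu_s\{f:f(w)<0\},\qquad G_t(w)=\sum_{s>t}\mu_s\{f:f(w)\le0\}.$$

The ladder has constants $(\varepsilon,\eta,\rho)$ if the following conditions hold, the last two for every $t<T$ and every $w\in\mathbb R^D$.

(i) For each outcome, there is a point at which all the functions on all the rungs are positive.

(ii) $\Pr[A_{t+1}(w)<\varepsilon\mid\mathcal F_t]\le\rho$.

(iii) $\mathbb E[(G_{t+1}(w)-\eta A_{t+1}(w))_+\mid\mathcal F_t]\le\eta A_t(w)+\rho$.

We call $(T,\varepsilon,\eta)$ *available* in dimension $D$ if such a ladder exists for every $\rho>0$. Availability persists when $D$ or $\eta$ is increased or $\varepsilon$ is decreased.

Condition (ii) says that a learner who knows only $t$ rungs keeps making errors. Condition (iii) says that these errors rarely come from beyond the next rung. Lemma 5 builds long ladders, and Lemma 6 turns them into pattern distributions.

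THEOREM 2. *Let $r\ge2$ be an integer and $n\ge r^{75rL^2}$. For every error-correcting procedure in $\mathbb R^d$, there is a distribution satisfying Assumption B on which, with probability at least $\frac12$, it makes at least $r^L$ errors in $n$ trials.*

PROOF. Put $\beta=r^{-16L}$. Start from Lemma 5(a) and apply Lemma 5(b) $L-1$ times. We obtain a triple available in dimension $2L-1\le d$, with

$$r^L\le T\le(r+1)^L\le r^{2L},\qquad \varepsilon\ge\beta^{4rL},\qquad\eta\le32L^3\beta\le\frac1{16T^2}.$$

Moreover $300\,dT^3/\varepsilon\le r^{17L+64rL^2}\le n$. Lemma 6 applies. (L5, L6)

The case $r=2$ already gives an exponential separation. In $n=2^{150L^2}$ trials, a procedure that uses all its data expects $O(d^3)$ errors. Every error-correcting procedure can be forced to expect at least $2^{d/2-1}$.

THEOREM 3. *For fixed $d$ and all large $n$,*

$$c_d\Big(\frac{\log n}{\log\log n}\Big)^{\lceil d/2\rceil}\le M(d,n)\le C_d(\log n)^{\lceil d/2\rceil},$$

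*where $c_d>0$.*

PROOF. Use Theorem 1, and Theorem 2 with $r=\lfloor\log n/(75L^2\log\log n)\rfloor$. (T1, T2)

The same exponent governs learning from random counterexamples. Suppose a learner proposes linear rules, and each proposal is answered by a random example conditioned on being misclassified. Let $q(d,\varepsilon)$ be the least $q$ for which some learner, on every distribution satisfying A, has probability at least $\frac34$ of including a rule with error probability at most $\varepsilon$ among its first $q$ proposals.

COROLLARY. *For fixed $d$, $q(d,\varepsilon)=(\log(1/\varepsilon))^{\lceil d/2\rceil+o(1)}$ as $\varepsilon\to0$.*

PROOF. Use the procedure of Section 4 as the learner. If its first $u$ proposals all have error probability above $\varepsilon$, then with conditional probability at least $\frac78$ it makes $u$ errors in $n=\lceil8u/\varepsilon\rceil$ trials. By Theorem 1, the first event has probability at most $\frac18+C_d(\log n)^L/u$. This is at most $\frac14$ when $u$ is a large multiple of $(\log(1/\varepsilon))^L$.

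Conversely, run a learner that needs $q$ proposals as an error-correcting procedure for $n=\lfloor1/(8\varepsilon)\rfloor$ trials. A good proposal errs during these trials with probability at most $\frac18$. So the procedure makes $q$ or more errors with probability at most $\frac38$. Theorem 2 gives $q>r^L$ for every $r$ that it admits. (T1, T2)

THEOREM 4. *There are absolute positive constants $c,C,d_0$ such that, for $d\ge d_0$ and $\log n\le d\le\sqrt n$,*

$$\exp\{c\sqrt{\log d\,\log n}\}\le M(d,n)\le\exp\{C\sqrt{\log d\,\log n}\}.$$

*The lower bound holds even under Assumption B.*

PROOF. *Lower bound.* Put

$$r=\lfloor d^{1/128}\rfloor,\qquad \ell=\lfloor\sqrt{\log n/(2\log d)}\rfloor\ge1,\qquad\beta=r^{-22\ell}.$$

Start from Lemma 5(a) with length one, and apply Lemma 5(c) $\ell$ times with this $r$. The resulting dimension is $2r\ell+1$. This is at most $d$, because $\ell\le\sqrt d$ and $d$ is large. The triple satisfies

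$$r^\ell\le T\le r^{3\ell},\qquad\varepsilon\ge\beta^{5\ell},\qquad\eta\le108r^2\ell^3\beta\le\frac1{16T^2}.$$

Also $300\,dT^3/\varepsilon\le d\,r^{128\ell^2}\le d\cdot d^{\ell^2}\le n$. By Lemma 6, the expected number of errors can be forced up to $r^\ell/2$, which is the bound claimed.

*Upper bound.* Put $m=d+3$, $\ell=\lceil\sqrt{\log n/\log d}\rceil$ and $\delta=m^{-2}n^{-1/\ell}$. Choose the least $k$ allowed by (N) for this $\delta$ and for $\varphi=1/(2nm^\ell)$.

We define routines $R_j(S)$ which, if they finish, return a real vector $w$ with $(a,w)\ge1$ for all $a\in S$. The routine $R_0(S)$ returns the shortest such vector. The routine $R_{j+1}(S)$ does the following.

- For $i=1,\dots,m$, it computes $w_i=R_j(S\cup S_1\cup\dots\cup S_{i-1})$ and guesses with $w_i$ until it has collected a set $S_i$ of $k$ errors.
- It returns a point $w$ lying in the convex hulls of two disjoint subfamilies of $w_1,\dots,w_m$. Radon's theorem provides such a point.

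By (C), an example misclassified by $w$ is misclassified by some $w_i$ and some $w_h$ with $i<h$. Now $w_h$ is right on $S_i$. If the conclusion of (N) holds for each $S_i$, it follows that

$$\operatorname{err}(w)\le m^2\delta\max_i\operatorname{err}(w_i)=n^{-1/\ell}\max_i\operatorname{err}(w_i).$$

Run $R_\ell(\emptyset)$, and use its output thereafter. At most $2m^\ell$ sets $S_i$ are collected. Outside an event of probability $1/n$, the output, if there is one, has error probability at most $1/n$. The expected number of errors is therefore at most $2m^\ell k+2$. This is $\exp\{O(\sqrt{\log d\log n})\}$. (L5, L6)

Some limitations should be recorded.

- The lower bounds are minimax statements. The hard distribution depends on $n$ and has a very small margin. It must, since cutting-plane methods make $O(d\log(1/\gamma))$ errors at relative margin $\gamma$.
- The constant $C_d$ and the storage bound in Theorem 1 come from Ramsey's theorem and are enormous. Stored examples are kept exactly.
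- A factor $(\log\log n)^{\lceil d/2\rceil}$ remains between the two sides of Theorem 3.

**6. Acknowledgments.** Several ideas are borrowed. Sampling violated constraints is due to Clarkson [8], and recursion on lower-dimensional flats to Megiddo [13]. Lemma 1 is a form of a theorem of Pór [14], reproved here because we need an explicit basis. Lemma 3 is in the spirit of weak $\varepsilon$-nets [2]. The construction in Lemma 5 resembles deformed products of polygons [3]. The upper bound in Theorem 4 combines recursive boosting [16] with the use of convexity to turn a vote into a hyperplane [10]. Its recursion parallels one of Chan [7].

## APPENDIX—Lemmas

Lemmas 1–3 concern affine functions on a flat $\Psi$ of dimension $D$ over an ordered field. Lists may contain repetitions. Put $q=(D+2)^2$.

LEMMA 1. *Given $D$ and $H$, there is an $N$ with the following property. Every list of $N$ affine functions either has $H$ members that vanish identically, or has a subsequence*

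$$l_1,\dots,l_{m-1},\ u_1,\dots,u_H,\ r_1,\dots,r_{m-1}$$

*spanning a space $U$ of dimension $m$, $1\le m\le D+1$, as follows. For a suitable determinant function on $U$, the functionals*

$$e_k(u)=\det(l_1,\dots,l_k,u,r_{k+1},\dots,r_{m-1})\qquad(0\le k\le m-1)$$

*form a basis of the dual of $U$. They are positive at every $u_i$, and each ratio $e_{k+1}/e_k$ grows by a factor of at least $q$ from $u_i$ to $u_{i+1}$.*

PROOF. By Ramsey's theorem, pass to a long subsequence in which, for some $m$, any $m$ members are linearly independent and any $m+1$ are dependent. If $m=0$, the members vanish. Otherwise they span a space of dimension $m$. A second application makes all increasing $m$-tuples have determinants of one sign, which we take to be positive.

Fix $k\le m-2$. In an increasing $(m+2)$-tuple, let $x_1,\dots,x_4$ be the members in places $k+1,\dots,k+4$. Write $[x,y]$ for the determinant with these four replaced by $x,y$. Color the tuple according to whether the cross ratio

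$$\frac{[x_1,x_3][x_2,x_4]}{[x_1,x_2][x_3,x_4]}$$

exceeds 2. Pass to a subsequence that is monochromatic for every $k$.

We claim that the ratio exceeds 2 throughout. Take five members $x_1,\dots,x_5$ between the same outer members. Modulo the outer members, $x_i$ is a positive multiple of $(1-t_i)x_1+t_ix_5$, where $t_1<\dots<t_5$. The cross ratio of $x_1,\dots,x_4$ exceeds $(t_4-t_2)/(t_4-t_3)$. That of $x_2,\dots,x_5$ exceeds $(t_4-t_2)/(t_3-t_2)$. The reciprocals of these two bounds sum to one, so one bound is at least 2. This proves the claim.

Take the first $m-1$ members as the $l$'s and the last $m-1$ as the $r$'s. For members $u$ before $u'$ in between, the factor by which $e_{k+1}/e_k$ grows is the cross ratio of $l_{k+1},u,u',r_{k+1}$. It therefore exceeds 2. Keep every $\lceil\log_2q\rceil$th middle member to obtain the $u_i$.

Finally, write $l_m=u_1$. Then $e_k(l_j)=0$ for $j\le k$, while $e_k(l_{k+1})>0$. So the $e_k$ are independent.

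LEMMA 2. *There are integers $N>R$ and $J$, depending only on $D$, and a way of assigning to each list $B$ of $N-R$ affine functions a family $\mathcal H(B)$ of at most $J$ flats of dimension $D-2$, such that the following holds. (The family is empty if $D\le1$.)*

*Every list of $N$ affine functions can be split into lists $A$ and $B$, with $|A|=R$, so that $B$ controls $A$. This means: if a convex set $C$ misses every flat of $\mathcal H(B)$, and every member of $B$ is nonnegative on $C$, then some member of $A$ is nonnegative on $C$.*

PROOF. Put $R=2(D+1)^3+1$, and take $N$ from Lemma 1 with $H=3R$.

We first define $\mathcal H(B)$. Choose in all possible ways a number $m$ with $3\le m\le D+1$, members $l_1,\dots,l_{m-1},r_1,\dots,r_{m-1},u,u'$ of $B$, and indices $\alpha<\gamma<\beta$. Keep a choice if these members span a space $U$ of dimension $m$ on which the $e_k$ form a basis of the dual and do not vanish at $u$ or $u'$. Let $c_0,\dots,c_{m-1}$ be the basis of $U$ dual to the $e_k$, and put

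$$x_0=\frac{e_\gamma(u)}{e_\alpha(u)},\qquad y_0=\frac{e_\gamma(u')}{e_\beta(u')},\qquad F_1=\frac{c_\alpha}{x_0}+c_\gamma,\qquad F_2=\frac{c_\beta}{y_0}+c_\gamma .$$

Include the set $\{F_1=F_2=0\}$ in $\mathcal H(B)$ if it is nonempty. It does not depend on the normalization of the determinant. It has dimension $D-2$, because $F_1$ and $F_2$ are linearly independent.

Now take a list of $N$ functions. If it has $R$ zero functions, use them for $A$. Otherwise apply Lemma 1, put $A=\{u_2,u_5,\dots,u_{3R-1}\}$, and let $B$ be the rest of the list. Suppose $B$ is nonnegative on a convex set $C$, and each $u_i\in A$ is negative at some point $p_i\in C$. We show that $C$ meets a flat of $\mathcal H(B)$.

Fix such an $i$, and consider the expansions

$$u_j(p_i)=\sum_kc_k(p_i)\,e_k(u_j).$$

For $j=i$ the sum is negative. Let $\gamma$ index its most negative term. Every positive term is then at most $m$ times that term in absolute value.

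For $j=i-1$ the sum is nonnegative. So some positive term, with index $\alpha$ say, is at least $1/m$ times the absolute value of term $\gamma$. The same holds for $j=i+1$, with an index $\beta$. Write

$$X_i=\frac{c_\alpha(p_i)}{|c_\gamma(p_i)|},\quad Y_i=\frac{c_\beta(p_i)}{|c_\gamma(p_i)|},\quad \phi(j)=\frac{e_\gamma(u_j)}{e_\alpha(u_j)},\quad\psi(j)=\frac{e_\gamma(u_j)}{e_\beta(u_j)}.$$

We have shown that

$$\phi(i-1)/m\le X_i\le m\,\phi(i),\qquad\psi(i+1)/m\le Y_i\le m\,\psi(i).\tag{A.1}$$

Since $q>m^2$, this forces $\alpha<\gamma<\beta$. In particular $m\ge3$. At each step, $\phi$ grows and $\psi$ shrinks by a factor of at least $q$.

By the choice of $R$, three indices $h<i<j$ of members of $A$ share the same triple $(\alpha,\gamma,\beta)$. Use $u=u_{i+1}$ and $u'=u_{i-1}$ to define $F_1$ and $F_2$. At $p_\nu$, for $\nu=h,i,j$, the vector $(F_1,F_2)$ is a positive multiple of

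$$(X_\nu/x_0-1,\ Y_\nu/y_0-1).$$

Since $q/m>2$, (A.1) gives the following.

- For $\nu=i$, both coordinates are negative.
- For $\nu=h$, the vector is $(-a,b)$ with $0<a<1<b$.
- For $\nu=j$, the vector is $(b',-a')$ with $0<a'<1<b'$.

The last two vectors generate a cone containing the positive quadrant. Hence $F_1$ and $F_2$ both vanish at some convex combination of $p_h,p_i,p_j$. (L1)

LEMMA 3. *There are $N,J$ and $c>0$, depending only on $D$, with the following property. Every list $S$ of at least $N$ affine functions has a sublist $B$, with $|B|\le N$, and at most $J$ associated flats of dimension $D-2$, as follows. If a convex set $C$ misses these flats and $B$ is nonnegative on $C$, then at least $c|S|$ members of $S$ are nonnegative on $C$.*

PROOF. Let $s=|S|$. Split each $N$-element sublist of $S$ as in Lemma 2, and choose the $B$ that occurs most often. It controls at least

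$$\binom sN\Big/\binom s{N-R}=\binom{s-N+R}{R}\Big/\binom NR$$

of the $R$-element sublists of $S\setminus B$. Use the flats $\mathcal H(B)$.

Suppose exactly $v$ members of $S\setminus B$ are nonnegative on $C$. The proportion of $R$-element sublists containing one of them is at most $Rv/(s-N+R)$. Every controlled sublist contains one, so $v\ge c(s-N+R)$ with $c^{-1}=R\binom NR$. Adding the members of $B$ gives at least $cs$. (L2)

From here on the field is $\mathbb R$.

LEMMA 4. *Given finitely many continuous functions on a compact space, there is a $\theta\in(0,1)$ such that every point $w$ has a companion $w'$ with this property: for each of the functions, $f(w')<0$ implies $f(w)<-\theta$, and $f(w')>0$ implies $f(w)>\theta$.*

PROOF. Each $w'$ is a companion of all points in some neighborhood of itself, for some $\theta$. Take a finite subcover.

LEMMA 5. *Let $r\ge1$ be an integer.*

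(a) *For $0<\beta\le\frac14$, the triple $(r,\beta^r,4\beta)$ is available in dimension 1.*

*Suppose now that $(T,\varepsilon,\eta)$ is available in dimension $D$, with $\varepsilon\le1$.*

(b) *If $D'=D+2$ and $0<\beta\le1/(4D')$, then $(r(T+1),\ \beta^{3r+1}\varepsilon,\ \eta+8D'^2\beta)$ is available in dimension $D'$.*

(c) *If $D'=D+2r$ and $0<\beta\le1/(4D')$, then $(r(T+1),\ \beta^{4}\varepsilon,\ \eta+8D'^2\beta)$ is available in dimension $D'$.*

PROOF. Let $N$ be a large integer.

(a) Put $I_0=[0,1]$ and $\mu_0=0$. Choose $I_t=[a_t,b_t]$ uniformly among $N$ disjoint nondegenerate closed subintervals of $I_{t-1}$. Let $\mu_t$ give mass $\beta^t$ to each of $y-a_t$ and $b_t-y$. Condition (i) is clear.

A given point lies in $I_{t+1}$ with conditional probability at most $1/N$. If it does not, then $A_{t+1}\ge\beta^{t+1}$ and $G_{t+1}\le4\beta^{t+2}$. So (ii) and (iii) hold with $\rho=1/N$.

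For (b) and (c), we join $r$ copies of the given ladder, using two extra coordinates to conceal each copy until its turn. Most of the argument is common to the two parts.

*Placing the copies.* Take $r$ independent copies of a ladder with constants $(\varepsilon,\eta,\rho)$, in a variable $y\in\mathbb R^D$. After a change of scale, every outcome has a solution of (i) in $(-1,1)^D$.

Leave the first copy in place. Having placed $i-1$ copies, choose an open cube in $(-1,1)^D$, determined by their outcomes, on which all their functions are positive. Place copy $i$ by the homothety taking $(-1,1)^D$ onto this cube. Given the earlier copies, it is still a ladder with the same constants. All the copies have a common solution $y^*\in(-1,1)^D$.

Only finitely many functions $f$ occur, over all outcomes. Let $K\ge7$ bound them on $[-2,2]^D$, and let $\theta$ be given by Lemma 4 for them on this cube.

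*The concealing functions.* Put

$$g^t(z,h)=h-2tz+t^2 .$$

Its zero set is a tangent of the parabola $h=z^2$. Let $J_1,\dots,J_r$ be independent and uniform on $\{1,\dots,N\}$, and independent of the copies.

Given $\delta_i>0$, put $\sigma_i=\delta_i^2/(4N^2)$. Choose positive numbers $\lambda_{i,0},\dots,\lambda_{i,T+1}$ with

$$K\lambda_{i,0}\le\sigma_i/2,\qquad K\lambda_{i,s+1}\le\theta\lambda_{i,s},$$

and put $\kappa_i=\theta\lambda_{i,T+1}$. We now define a random function $g_i$, a *key* $b_i$ and a weight $\omega_i$.

In (b), the variables are $w=(z,h,y)$. Put $\delta_1=\frac12$, $\delta_{i+1}=\kappa_i/12$, $t_0=0$, and

$$t_i=t_{i-1}+\delta_iJ_i/N,\qquad g_i=g^{t_i}(z,h),\qquad b_i=\kappa_i-g_i,\qquad\omega_i=\beta^{3i}.$$

In (c), the variables are $w=(z_1,h_1,\dots,z_r,h_r,y)$. Put $\delta_i=1$, take the $\lambda_{i,s}$ independent of $i$, and write $\lambda=\lambda_{i,T+1}$. Put

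$$t_i=J_i/N,\quad g_i=g^{t_i}(z_i,h_i),\quad b_1=\theta\lambda^r-g_1,\quad b_{i+1}=g_i-\lambda g_{i+1},\quad\omega_i=\beta^3 .$$

The *wall* $W_i$ is the measure of total mass $\omega_i/\beta^2$ spread evenly over the $N$ values that $g_i$ can take, given $J_1,\dots,J_{i-1}$.

*The new ladder.* Rung 0 is followed by rungs $(i,s)$, for $1\le i\le r$ and $0\le s\le T$, in lexicographic order. At rung $(i,s)$, the filtration reveals $J_1,\dots,J_i$, the copies before the $i$th, and $\mathcal F_s$ of copy $i$. The rungs carry the following masses.

- Rung 0 gives mass $1/(4D')$ to each of the $2D'$ functions $2\pm w_j$.
- Rung $(i,0)$ gives mass $\omega_i/\beta$ to $g_i$ and mass $\beta\omega_i\varepsilon$ to $b_i$.
- For each $f$ on rung $s$ of copy $i$, rung $(i,s)$ gives $\omega_i$ times the mass of $f$ to $g_i+\lambda_{i,s}f(y)$. We call these the functions of copy $i$.
- In (b), $W_1$ is on rung 0 and $W_{i+1}$ is on rung $(i,0)$. In (c), all the walls are on rung 0.

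The functions $2\pm w_j$ have total mass $\frac12$. The others have total mass at most $D'\beta\le\frac14$. The constant to be obtained in (ii) is $\varepsilon'=\beta\omega_r\varepsilon$.

*Condition (i).* Take $y=y^*$ and a sufficiently small $\zeta>0$.

In (b), take $(z,h)=(t_r,t_r^2+\zeta)$. Then $g^t=(t-t_r)^2+\zeta>0$ for every $t$. Also $g_i<\kappa_i$, because $0\le t_r-t_i\le2\delta_{i+1}=\kappa_i/6$.

In (c), take $(z_i,h_i)=(t_i,t_i^2+\zeta)$. Then every $g_i$ equals $\zeta$, and the keys are positive.

In both cases all the functions are positive.

*Three observations.* If $w\notin[-2,2]^{D'}$, then $A_0(w)\ge1/(4D')$ and $G_0(w)\le D'\beta$, which gives (ii) and (iii). From now on fix $w\in[-2,2]^{D'}$. Let $t$ denote the current rung, and condition on the information it reveals.

First, suppose $t$ precedes $(i,0)$. Then

$$\Pr[\,|g_i(w)|\le\sigma_i\,]\le2/N.\tag{A.2}$$

Indeed, $g^x$ is a monic quadratic in $x$. If it were at most $\sigma_i$ in absolute value at three points spaced at least $\delta_i/N$ apart, its second divided difference would be at most $\frac12$. That difference equals 1.

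Second, suppose also that $W_i$ is on rung $t$ or earlier. Then $\Pr[g_i(w)<0]\le\beta^2A_t/\omega_i$. Call a collection of functions an *$i$-group* if its mass is at most $2\omega_i/\beta$ and all its members are within $\sigma_i$ of $g_i$ at $w$. A member can be nonpositive only if $g_i(w)\le\sigma_i$. Together with (A.2), this shows that

$$\text{an $i$-group contributes at most }2\beta A_t+2/N\text{ to }\mathbb E\,G_{t+1}.\tag{A.3}$$

Third,

$$g_i(w)>\kappa_i\ \text{ implies that one of }b_1,\dots,b_i\text{ is negative at }w,\tag{A.4}$$

and that key has mass at least $\beta\omega_i\varepsilon$. This is immediate in (b). In (c), nonnegativity of $b_1,\dots,b_i$ would give $g_i\le\theta\lambda^{r-i+1}\le\kappa_i$.

*Entering a copy.* Suppose the next rung is $(i,0)$. By (A.2), outside probability $2/N$ one of two things happens.

- $g_i(w)>\sigma_i$. Then $A_{t+1}\ge\beta\omega_i\varepsilon$ by (A.4).
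- $g_i(w)<-\sigma_i$. Then $A_{t+1}\ge\omega_i/\beta$.

This proves (ii) at such a rung.

*Within a copy.* Suppose $t=(i,s)$ with $s<T$. Let $G^\circ$ be the part of $G_{t+1}$ due to the functions of copy $i$. There are three cases.

Case 1: $g_i(w)<0$. Then $A_t\ge\omega_i/\beta$ and $G^\circ\le\omega_i\le\beta A_{t+1}$.

Case 2: $0\le g_i(w)\le\theta\lambda_{i,s+1}$. Let $y'$ be the companion of $y$. For $u\le s+1$, $f(y')<0$ implies $g_i+\lambda_{i,u}f(y)<0$. For every $u$, $g_i+\lambda_{i,u}f(y)\le0$ implies $f(y')\le0$. Thus $A_t$ and $A_{t+1}$ are at least $\omega_i$ times the corresponding quantities of copy $i$ at $y'$, while $G^\circ$ is at most $\omega_i$ times its counterpart. Conditions (ii) and (iii) for the copy give

$$\Pr[A_{t+1}<\omega_i\varepsilon]\le\rho,\qquad\mathbb E(G^\circ-\eta A_{t+1})_+\le\eta A_t+\rho .$$

Case 3: $g_i(w)>\theta\lambda_{i,s+1}$. Then $G^\circ=0$, since $K\lambda_{i,u}\le\theta\lambda_{i,s+1}$ for $u\ge s+2$. Also $A_t\ge\beta\omega_i\varepsilon$ by (A.4).

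In every case, therefore,

$$\Pr[A_{t+1}<\beta\omega_i\varepsilon]\le\rho,\qquad\mathbb E(G^\circ-(\eta+\beta)A_{t+1})_+\le\eta A_t+\rho.\tag{A.5}$$

This completes the proof of (ii).

*Condition (iii) in (b).* Every parameter $x$ used for $g_j$ or $W_j$ with $j>i$ lies within $2\delta_{i+1}$ of $t_i$. So

$$|g^x-g_i|\le12\delta_{i+1}=\kappa_i\le\sigma_i/2$$

on the cube. Consequently the functions on rungs $(i,0)$ and later, other than keys, form an $i$-group. The keys $b_j$ with $j>i$ have total mass at most $\beta\cdot\beta\omega_i\varepsilon$.

Suppose the next rung is $(i,0)$. If $g_i(w)>\sigma_i$, only those keys can contribute to $G_{t+1}$, so $G_{t+1}\le\beta A_{t+1}$. If $g_i(w)<-\sigma_i$, then $G_{t+1}\le2\omega_i\le2\beta A_{t+1}$. The remaining event has probability at most $2/N$.

Suppose instead that $t=(i,s)$ with $s<T$. Then $G_{t+1}$ is made up of $G^\circ$, an $(i+1)$-group whose wall is already present, and the later keys. By (A.5), the keys contribute at most $\beta A_{t+1}$ outside probability $\rho$. Combining (A.3) and (A.5),

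$$\mathbb E(G_{t+1}-(\eta+2\beta)A_{t+1})_+\le(\eta+2\beta)A_t+2\rho+2/N .$$

*Condition (iii) in (c).* For each $j$, the function $g_j$, the functions of copy $j$ and the key $b_{j+1}$ (when $j<r$) form a $j$-group. All the walls are present from the start. If the next rung is $(i,0)$, every function counted by $G_{t+1}$ belongs to one of these groups with $j\ge i$. So (A.3) gives $\mathbb E\,G_{t+1}\le2r\beta A_t+2r/N$.

If $t=(i,s)$ with $s<T$, the same bound covers the groups with $j>i$. There remain $G^\circ$ and the key $b_{i+1}$, whose mass is $\beta^4\varepsilon$. In Case 1 this mass is at most $\beta A_{t+1}$. In Case 2 the same holds outside probability $\rho$. In Case 3 the key is positive, because $|g_{i+1}|\le7$ and $7\lambda\le\theta\lambda_{i,s+1}$. Hence

$$\mathbb E(G_{t+1}-(\eta+2\beta)A_{t+1})_+\le(\eta+2r\beta)A_t+2\rho+2r/N .$$

In both parts, (iii) follows with $\eta+8D'^2\beta$ in place of $\eta$. The new value of $\rho$, at most $2\rho+2r/N$, can be made arbitrarily small without changing the triple. (L4)

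LEMMA 6. *Suppose $(T,\varepsilon,\eta)$ is available in dimension $d$, with $\varepsilon\le1$ and $\eta=1/(16T^2)$. Let $n\ge300\,dT^3/\varepsilon$. For every error-correcting procedure, there is a distribution satisfying Assumption B on which, with probability at least $\frac12$, it makes at least $T$ errors in $n$ trials.*

PROOF. Take a ladder with $\rho=1/(4(n+1)T)$.

*From a ladder to a distribution.* Homogenize the affine functions by adding a coordinate $w_0$, and identify each with a vector in $\mathbb R^{d+1}$. Add to rung 0 the $2d$ functions $Kw_0\pm w_j$, each with mass $1/\eta$. Here $K$ is large enough to preserve (i).

If one of the added functions is negative at $w\ne0$, then (ii) and (iii) are immediate. Otherwise $w_0>0$, and they follow from the affine case. So they hold for all $w\ne0$.

Divide all masses by their nonrandom total, which is at most $33dT^2$. Condition (iii) is preserved, and (ii) holds with $\varepsilon'=\varepsilon/(33dT^2)$.

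Apply one rotation of $\mathbb R^{d+1}$, the same for all outcomes. Choose it so that no vector of the ladder has last coordinate zero, and two vectors of rung 0 have last coordinates of opposite signs. Each vector is now a positive multiple of an example $\pm(Z,1)$, and we replace it by that example.

Next replace each pattern $Z$ by the uniform distribution on a small ball about $Z$, keeping its class. By (i), for a small enough radius every outcome gives a distribution satisfying B.

Apply Lemma 4 to the functions $(a,w)$ on the unit sphere, and take the radius below $\theta$. A rule with vector $w$ then errs on the whole ball of $a$ if $(a,w')<0$, and nowhere on it if $(a,w')>0$. We may therefore redefine $A_t(w)$ as the probability of an error on an example from rungs $0,\dots,t$, and $G_t(w)$ as the probability of an error on an example from a later rung. Conditions (ii) and (iii) remain true. Ties have probability zero.

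*The procedure climbs one rung at a time.* Choose the outcome of the ladder at random, and run the procedure. Let $w_k$ be its rule on trial $k$. Let $\nu_k$ be the highest rung among its errors up to trial $k$, or zero if there are none.

Say that a *jump* occurs on trial $k$ if $\nu_k\ge\nu_{k-1}+2$. Call trial $k\le n$ *live* if it is preceded by no jump and by fewer than $T$ errors. On a live trial, $\nu_{k-1}<T$. Let $I_{k,t}$ indicate that trial $k$ is live and $\nu_{k-1}=t$.

Fix $t<T$. Make a second run with the same seed and examples, in which examples from rungs above $t$ are never entered in the record of errors. Let $\tilde w_k$ be its rule. Let $\tilde I_k$ indicate that it has recorded fewer than $T$ errors before trial $k$.

The law of this run depends on the outcome only through $\mu_0,\dots,\mu_t$. So $(\tilde w_k,\tilde I_k)$ is independent of the outcome given $\mathcal F_t$, and (ii) and (iii) may be applied at $\tilde w_k$. When $I_{k,t}=1$, the two runs have agreed so far, so that $\tilde I_k=1$ and $\tilde w_k=w_k$.

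The probability of a jump from rung $t$ on a live trial is thus

$$\begin{aligned}\sum_k\mathbb E[I_{k,t}G_{t+1}(w_k)]&\le\eta\sum_k\mathbb E[I_{k,t}A_{t+1}(w_k)]+\sum_k\mathbb E[\tilde I_k(G_{t+1}-\eta A_{t+1})_+(\tilde w_k)]\\&\le\eta T+\sum_k\mathbb E[\tilde I_k(\eta A_t(\tilde w_k)+\rho)]\\&\le2\eta T+n\rho .\end{aligned}$$

Here we used twice that a run records at most $T$ errors on the trials being counted. Summing over $t$, the probability of a jump on a live trial is at most $\frac18+nT\rho$.

The same comparison and (ii) give $\Pr[I_{k,t}=1,\ A_{t+1}(w_k)<\varepsilon']\le\rho$. Counting errors on live trials, we get

$$T\ge\varepsilon'\sum_{k\le n}(\Pr[k\text{ is live}]-T\rho)\ge\varepsilon'n\,(\Pr[n\text{ is live}]-T\rho).$$

Hence trial $n$ is live with probability at most $\frac18+T\rho$.

If trial $n$ is not live and no jump has occurred on a live trial, then at least $T$ errors have been made. This has probability at least $1-\frac14-(n+1)T\rho=\frac12$. Some outcome of the ladder therefore gives the required distribution. (L4)
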